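# Parametric RDT over general weight sets – *symmetric* perceptron counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parametric *fully lifted random duality theory* (fl-RDT) [1] conjectures a formula for the best value that polynomial time algorithms reach in a Gaussian min-max problem over arbitrary subsets of spheres. That value should be a limit of stationary values of lifted duals whose $\mathbf c$-sequence may have any order. We bound all stationary values at once, for every lifting level and every positive $\mathbf c$-sequence, and show that the conjecture fails in this generality.

***(i)*** Take any margin $\kappa>0$ and any density $\alpha$ below an explicit $\alpha_*(\kappa)$, which exceeds the capacity $\alpha_c(\kappa)$ of the symmetric binary perceptron (SBP). For $\kappa=1$ the two numbers are $3.1515$ and $1.8159$. We add to the cube one spherical cap whose radius depends on $\alpha$ and $\kappa$. With high probability the solution set does not change. Yet no stationary value is positive, even when the problem is unsatisfiable.

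***(ii)*** A further enlargement has asymptotically the same duals and is solved in polynomial time. Hence the limiting duals determine neither the optimal nor the algorithmic value.

***(iii)*** As $\kappa\to0$, a cap that does not depend on $\alpha$ makes every level overestimate the capacity by an unbounded factor.

***(iv)*** For random spherical codes at small density, the second level gives the correct optimum and no stationary value shows a gap. Algorithms that access the code through subexponentially many exact linear optimizations do face a gap, which we compute.

The separate conjecture of [1] for the plain cube is not affected.

**Index Terms: Symmetric binary perceptrons; fl-RDT; Statistical-computational gaps.**

## 1 Introduction

Perceptrons are the basic test models for the question of how much data a network can store. Binary perceptrons are also standard models for the question of how much it can store efficiently. Both questions are usually approached by replacing the random matrix with a few independent Gaussian vectors. This paper studies what is lost in that replacement.

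### 1.1 Satisfiability vs algorithmic predictions

The SBP satisfiability threshold $\alpha_c(\kappa)$ is known rigorously [5, 6, 7]. Overlap gaps appear below it [8], and the algorithmic threshold is expected to be smaller.

Stojnic [1] proposed to obtain both thresholds from the fl-RDT dual [2]. On lifting level $r$ the dual is a function of three sequences $\mathbf p,\mathbf q,\mathbf c$. Stationary points with decreasing $\mathbf c$ should give the optimum, and those with arbitrarily ordered $\mathbf c$ should give the polynomial time value. For $\kappa=1$, the numerical evaluations of [1] give $1.8159$ on the second level and $1.6021$ on the seventh.

Conjecture 1 of [1] makes this proposal for the SBP. Conjecture 2, the *parametric fl-RDT algorithmic conjecture*, extends it to general subsets of the sphere. The approach has since been applied to ultrametric overlap gaps [3] and to matrix discrepancy [4].

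### 1.2 Earlier work and the place of our results

Rigorous results support the proposal for separable models. In mixed $p$-spin glasses, dropping monotonicity from the Parisi formula gives the value of optimal message passing [9] and, for even models, a barrier for Lipschitz algorithms [10]. Huang, Sellke and Sun [11] characterize the Lipschitz threshold of spherical and Ising perceptrons by stochastic control. We know of no earlier counterexample to the generic conjecture.

Several of our tools are borrowed. The control representation of nested Gaussian averages is that of Auffinger and Chen [12], and its martingale form is close to [9, 13]. The drift budget behind Corollary 1 is the one that governs online vector balancing [14]. The algorithm of Section 5 combines a majority step as in [15] with a convex program as in [16]. Spatial coupling [17] and the continuous random energy model [18] show that models with equal free energies can differ algorithmically. Those two examples do not concern the arbitrarily ordered dual, which is meant to detect such differences.

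#### 1.2.1 Our contributions

Theorem 1 bounds the dual at every point that satisfies the $\mathbf p$-stationarity equations. It is uniform in $r$ and $\mathbf c$, so we never have to locate stationary points or choose among them. It leads to two examples.

The first is explicit: the cube together with a cap (Theorems 2–4). It needs no complexity assumption. In the unsatisfiable range, every stationary value is better than the true optimum, and hence better than the output of any algorithm.

One might try to repair this by treating the cube and the cap separately. The second example, a random code (Theorem 5), excludes such a repair for the algorithmic value. There the optimum is predicted correctly, and the algorithmic prediction stays wrong after any splitting into subexponentially many pieces.

## 2 Perceptrons over general weight sets – primal and dual

### 2.1 Primal problem and thresholds

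Let $m=\lfloor\alpha n\rfloor$ and let $G\in\mathbb R^{m\times n}$ have independent standard normal entries. Throughout, $g,h$ are standard Gaussian vectors, $Z$ is a standard normal scalar, and $\|\cdot\|$ is the Euclidean or operator norm. "W.h.p." means with probability tending to one as $n\to\infty$.

For compact $\mathcal X\subseteq\mathbb S^{n-1}$, $\mathcal Y\subseteq\mathbb S^{m-1}$ and continuous $f$, set
$$F(u)=\max_{y\in\mathcal Y}\big(y^Tu+f(y)\big),\qquad \xi(\mathcal X)=\frac1{\sqrt n}\min_{x\in\mathcal X}F(Gx).$$
This is the normalized random primal of [1] with $s=-1$.

Except in Theorem 1, we take $\mathcal Y=\mathbb S^{m-1}$ and $f(y)=-\kappa\|y\|_1$. Let $\eta(u)=\operatorname{sign}(u)(|u|-\kappa)_+$, applied coordinatewise. Then $F(u)=\|\eta(u)\|$ outside $[-\kappa,\kappa]^m$, and $F(u)\in[-\kappa,0]$ inside. We call $x$ a *solution* if $\|Gx\|_\infty\le\kappa$. The SBP is the case $\mathcal X=\mathbb B^n=\{\pm n^{-1/2}\}^n$.

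Put
$$T_\kappa=\mathbb P(|Z|>\kappa),\quad S_\kappa=\mathbb E\,\eta(Z)^2,\quad d(s)=\sqrt{\alpha\,\mathbb E\,\eta(sZ)^2},\quad \delta_c=d(1),\quad w_0=\sqrt{2/\pi}.$$
Then $F(sg)/\sqrt n\to d(s)$. The SBP capacity, the first level estimate of [1], and the end of our range are
$$\alpha_c=\frac{\log2}{-\log(1-T_\kappa)},\qquad \alpha_c^{(1)}=\frac{w_0^2}{S_\kappa},\qquad \alpha_*=\min\Big\{\alpha_c^{(1)},\frac1{T_\kappa}\Big\}.$$
Thus $\alpha<\alpha_*$ means
$$\delta_c<w_0\quad\text{and}\quad\alpha T_\kappa<1.\tag{1}$$

**Lemma 1.** *For every $\kappa>0$ one has $\alpha_c(\kappa)<\alpha_*(\kappa)$.*

*Proof.* Write $L=-\log(1-T_\kappa)\ge T_\kappa(1+T_\kappa/2)$. This gives $\alpha_c<1/T_\kappa$. It remains to show $L>\frac\pi2\log2\cdot S_\kappa$, where $\frac\pi2\log 2<1.09$.

The ratio $S_\kappa/T_\kappa$ is the second moment of the density proportional to $e^{-\kappa u-u^2/2}$ on $u>0$. It decreases in $\kappa$, equals $1$ at $\kappa=0$, and is below $1/2$ at $\kappa=1$. For $\kappa\le1$ we have $T_\kappa>0.3$, so $L>1.15S_\kappa$. For $\kappa\ge1$ we have $L>2S_\kappa$. ∎

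We use Gordon's inequality in the following form [19, 20]. For compact $\mathcal A,\mathcal B$, continuous $\phi$ and real $\tau$,
$$\mathbb P\Big(\min_{a\in\mathcal A}\max_{b\in\mathcal B}\big(b^TGa+\phi(a,b)\big)<\tau\Big)\le2\,\mathbb P\Big(\min_{a\in\mathcal A}\max_{b\in\mathcal B}\big(\|a\|g^Tb+\|b\|h^Ta+\phi(a,b)\big)\le\tau\Big).\tag{2}$$

### 2.2 Lifted dual and the parametric conjecture

Fix $r\ge1$ and positive $c_2,\dots,c_r$ in any order, and put $c_{r+1}=0$. Call $\mathbf t$ *ordered* if $1=t_1\ge t_2\ge\dots\ge t_{r+1}=0$. For a 1-Lipschitz function $\phi$, let $U(1,\cdot)=\sqrt n\,\phi$ and
$$U(t,z)=\frac1{c_k}\log\mathbb E\exp\Big(c_kU\big(t_{k-1},z+\sqrt{t_{k-1}-t}\,g\big)\Big),\qquad t\in[t_k,t_{k-1}].\tag{3}$$
For $k=r+1$ this is read as a plain expectation. Write $\mathsf N_{\mathbf t}[\phi]=U(0,0)/n$.

Let $\phi_{\mathcal X}(h)=\max_{x\in\mathcal X}h^Tx$. For ordered $\mathbf p,\mathbf q$, the random dual of [1] is
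$$\psi_{\mathcal X}(\mathbf p,\mathbf q,\mathbf c)=\frac12\sum_{k=2}^{r}c_k(p_{k-1}q_{k-1}-p_kq_k)-\mathsf N_{\mathbf q}[\phi_{\mathcal X}]-\mathsf N_{\mathbf p}[-F].\tag{4}$$

Conjecture 2 of [1] asserts that the optimal value is a limit of stationary values of (4) with decreasing $\mathbf c$. In each of its two cases, it also asserts that the polynomial time value is a limit of stationary values. For a perceptron, a positive value is the signal of infeasibility or of hardness.

We read the conjecture as a statement about all sets. The strong duality theorem that precedes it in [1] is formulated within a "complete stationarized fl-RDT frame", which we neither assume nor verify. Theorem 2 shows that the conclusion of that theorem fails for an explicit set, so the frame cannot be automatic. In Theorem 5 the dual does give the right optimum.

## 3 Bounding all lifting levels at once

### 3.1 Stochastic control preliminaries

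Let $\zeta_{\mathbf t}=c_k$ on $(t_k,t_{k-1}]$. Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)$. The following facts are standard [12].

**Lemma 2.** *For a bounded progressively measurable $\beta$, put $Z_t=B_t+\sqrt n\int_0^t\zeta_{\mathbf t}\beta$. Then*
$$\mathsf N_{\mathbf t}[\phi]\ge\frac1{\sqrt n}\mathbb E\phi(Z_1)-\frac12\int_0^1\zeta_{\mathbf t}(t)\,\mathbb E\|\beta_t\|^2dt.\tag{5}$$
*Equality holds for the feedback $\beta^*_t=\nabla U(t,Z_t)/\sqrt n$, which satisfies $\beta_t^*=\mathbb E[\nabla\phi(Z_1)\mid\mathcal F_t]$. For strictly ordered $\mathbf t$ and $2\le k\le r$,*
$$\partial_{t_k}\mathsf N_{\mathbf t}[\phi]=\tfrac12(c_{k+1}-c_k)\,\mathbb E\|\beta^*_{t_k}\|^2.\tag{6}$$

*Proof.* For $t<1$, $U$ is smooth in $z$ and $\|\nabla U\|\le\sqrt n$. On each time block, $\partial_tU+\frac12\Delta U+\frac12\zeta_{\mathbf t}\|\nabla U\|^2=0$. By Itô's formula, $U(t,Z_t)$ has drift
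$$\tfrac12\zeta_{\mathbf t}\big(n\|\beta\|^2-\|\nabla U-\sqrt n\beta\|^2\big).$$
This gives (5) and its equality case.

Under the feedback, $Z$ moves on each block by the tilted Gaussian kernel of (3). Differentiating (3) in $z$ then gives the formula for $\beta^*$.

The variable $t_k$ enters two consecutive variances. They contribute the means of $\frac12(\Delta U+c_{k+1}\|\nabla U\|^2)$ and $-\frac12(\Delta U+c_k\|\nabla U\|^2)$ at $(t_k,Z_{t_k})$. Their sum gives (6). ∎

Apply Lemma 2 with $\phi=-F$ and $\mathbf t=\mathbf p$, and set
$$Y_t=-\beta_t^*,\qquad Q(t)=\mathbb E\|Y_t\|^2,\qquad \Lambda=\frac1{\sqrt n}\mathbb E\big[Y_1^TB_1+f(Y_1)\big].$$
The vector $Z_1$ has a density. Hence almost surely $Y_1=\nabla F(Z_1)\in\mathcal Y$ and $F(Z_1)=Y_1^TZ_1+f(Y_1)$. Since $Y$ is a bounded Brownian martingale, $Q$ is continuous and nondecreasing, with $Q(1)=1$. Substituting $Z_1=B_1-\sqrt n\int\zeta_{\mathbf p}Y$ into the equality case of (5) yields
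$$\mathsf N_{\mathbf p}[-F]=-\Lambda+\frac12\int_0^1\zeta_{\mathbf p}Q\,dt.\tag{7}$$

By (6), $\partial_{p_k}\psi_{\mathcal X}=\frac12(c_{k+1}-c_k)(q_k-Q(p_k))$. We therefore define, for all ordered $\mathbf p,\mathbf q$,
$$\operatorname{res}(\mathbf p,\mathbf q,\mathbf c)=\frac12\sum_{k=2}^r|c_{k+1}-c_k|\,|q_k-Q(p_k)|.$$
This is $\|\nabla_{\mathbf p}\psi_{\mathcal X}\|_1$, extended to the boundary. It vanishes at every stationary point.

We call a dual **silent** if $\psi_{\mathcal X}\le\operatorname{res}$ for all $r$, all ordered $\mathbf p,\mathbf q$ and all positive $\mathbf c$. A silent dual has no positive stationary value. The same holds for limits of positively rescaled stationary values, for instance along $c_2\to\infty$.

### 3.2 A ceiling on stationary values

Let $W$ be a Brownian motion in $\mathbb R^n$. Let $\mathcal G_s$ be generated by $W_{[0,s]}$ and an independent seed. A *strategy* is a $\mathcal G_1$-measurable random point $X\in\mathcal X$. With $X_s=\mathbb E[X\mid\mathcal G_s]$, define
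$$\operatorname{gain}(X)=\frac{\mathbb E\,X^TW_1}{\sqrt n},\qquad \operatorname{err}_X(t)=\mathbb E\|X-X_{Q(t)}\|^2=1-\mathbb E\|X_{Q(t)}\|^2.$$
The strategy is *admissible* if $\operatorname{err}_X(t)\le1-t$ on $[0,1]$.

**Theorem 1.** *Let $\mathcal X,\mathcal Y,f$ be as in Section 2.1. For every $r$, ordered $\mathbf p,\mathbf q$, positive $\mathbf c$, and every strategy $X$ admissible for the resulting $Q$,*
$$\psi_{\mathcal X}(\mathbf p,\mathbf q,\mathbf c)\le\Lambda-\operatorname{gain}(X)+\operatorname{res}(\mathbf p,\mathbf q,\mathbf c).$$

*Proof.* By (6) for $\phi_{\mathcal X}$, the derivative $\partial_{q_k}\psi_{\mathcal X}$ is $\frac12(c_{k+1}-c_k)$ times a difference of two numbers in $[0,1]$. Ordered sequences form a convex set. Replacing each $q_k$ by $Q(p_k)$, $2\le k\le r$, therefore changes $\psi_{\mathcal X}$ by at most $\operatorname{res}$. So assume $q_k=Q(p_k)$.

Apply (5) with $W$ in place of $B$ and with $\beta_s=X_s$. Since $\phi_{\mathcal X}(z)\ge X^Tz$,
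$$\mathsf N_{\mathbf q}[\phi_{\mathcal X}]\ge\operatorname{gain}(X)+\frac12\int_0^1\zeta_{\mathbf q}(s)\,\mathbb E\|X_s\|^2ds.\tag{8}$$
For $2\le k\le r$, admissibility and the substitution $s=Q(t)$ give
$$\int_{q_k}^{q_{k-1}}\mathbb E\|X_s\|^2ds+\int_{p_k}^{p_{k-1}}Q\,dt\ \ge\int_{p_k}^{p_{k-1}}(t\,dQ+Q\,dt)=p_{k-1}q_{k-1}-p_kq_k.$$
Multiply by $c_k/2$, sum over $k$, and insert (7) and (8) into (4). ∎

If a coin in the seed chooses between two strategies, their gains and their errors are averaged. This is the source of both examples. The dual credits a lottery between entire vectors with its average performance, while an algorithm has to return one vector.

**Remark (order of limits).** Silence also applies when stationarity is imposed after $n\to\infty$. Use $F(z)\ge Y^Tz+f(Y)$ in the equality case of (5) and complete the square. Together with (7), this gives
$$-\mathsf N_{\mathbf p}[-F]=\max_Y\Big\{\frac{\mathbb E[Y^TB_1+f(Y)]}{\sqrt n}-\frac12\int_0^1\zeta_{\mathbf p}\,\mathbb E\big\|\mathbb E[Y|\mathcal F_t]\big\|^2dt\Big\},$$
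where $Y$ ranges over $\mathcal Y$-valued functionals of $B$. Rescale each time block to length one. The expression in braces becomes a quadratic in the numbers $\sqrt{p_{k-1}-p_k}$, with coefficients bounded uniformly in $n$ and $Y$.

Hence $\psi_{\mathcal X}$ is locally semiconvex in strictly ordered $\mathbf p$, uniformly in $n$. Its $\mathbf p$-gradient therefore converges wherever the limiting dual is differentiable, and $\operatorname{res}\to0$ at stationary points of the limit. The partial lifting $p_r=q_r=0$ of [1] is covered too, because $Q(0)=0$ for even $F$.

### 3.3 Perceptron specialization

Let $w(\mathcal X)=\mathbb E\phi_{\mathcal X}(h)/\sqrt n$ be the normalized Gaussian width, so that $w(\mathbb B^n)=w_0$.

The *jump strategy* draws $\tau$ uniformly from $[0,1]$ and lets $X$ maximize $x^TW_{Q(\tau)}$ over $\mathcal X$. On $\{\tau\le t\}$ the point $X$ is known at time $Q(t)$. So the strategy is admissible, and
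$$\operatorname{gain}(X)=w(\mathcal X)\int_0^1\sqrt{Q(t)}\,dt.\tag{9}$$

**Corollary 1.** *If $\alpha\le4\kappa^2w(\mathcal X)^2/\pi^2$, the dual of $\mathcal X$ is silent.*

*Proof.* Brownian motion conditioned to stay in $(-\kappa,\kappa)$ has drift $b(u)=-\frac\pi{2\kappa}\tan\frac{\pi u}{2\kappa}$ and stationary density $\frac1\kappa\cos^2\frac{\pi u}{2\kappa}$ [21]. Under this density, $\mathbb Eb^2=\pi^2/(4\kappa^2)$.

Let $dL_t=b(L_t)dt+dB_t$ coordinatewise, with $L_0$ stationary and independent of $B$. Then $\mathbb EY_1^TL_0=0$ and $Y_1^TL_1\le\kappa\|Y_1\|_1$. Hence
$$\Lambda\le-\frac1{\sqrt n}\int_0^1\mathbb E\,Y_t^Tb(L_t)\,dt\le\frac{\pi\sqrt\alpha}{2\kappa}\int_0^1\sqrt Q\,dt.$$
Compare with (9) and apply Theorem 1. ∎

## 4 The cube with a cap

Let $\mathbf e=\mathbf 1/\sqrt n$. For $0<\delta<1$ define
$$\mathcal K_n(\delta)=\{x\in\mathbb S^{n-1}:\mathbf e^Tx\ge\sqrt{1-\delta^2}\},\qquad \mathcal X_n(\delta)=\mathbb B^n\cup\mathcal K_n(\delta).$$
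Linear functions are easy to maximize over this set.

**Lemma 3.** *For every $\alpha$, w.h.p. $\xi(\mathcal K_n(\delta))\ge\delta_c-\delta-o(1)$. If $\alpha>\alpha_c$, there is $\varepsilon>0$ such that w.h.p. $\xi(\mathbb B^n)\ge\varepsilon$.*

*Proof.* For the cap, the auxiliary problem in (2) is at least $F(g)-|h^T\mathbf e|-\delta\|h\|$. For the cube, the union bound and Markov's inequality give
$$\mathbb P(\xi(\mathbb B^n)\le\varepsilon)\le2^ne^{\beta\varepsilon^2n}\big(\mathbb Ee^{-\beta\eta(Z)^2}\big)^m.$$
The expectation tends to $1-T_\kappa$ as $\beta\to\infty$. Take $\beta$ large and then $\varepsilon$ small. ∎

### 4.1 Cube and cap strategies

Fix $\lambda\in(0,1)$. In this section put $t_j=1-\lambda^j$ for $j\ge0$, and $s_j=\sqrt{Q(t_j)-Q(t_{j-1})}$ for $j\ge1$. Let
$$N_j=\frac{W_{Q(t_j)}-W_{Q(t_{j-1})}}{s_j}.$$
If $s_j=0$, take instead an independent Gaussian vector from the seed. For a nonzero $\omega\in\ell_2$, the vector $N^\omega=\sum_j\omega_jN_j/\|\omega\|$ is standard Gaussian, and
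$$\mathbb E[W_1\mid N^\omega]=\frac{\langle\omega,s\rangle}{\|\omega\|}N^\omega.$$

Errors are nonincreasing in $t$ and vanish at $t=1$. A strategy is therefore admissible as soon as
$$\operatorname{err}(t_j)\le\lambda^{j+1}\quad\text{for all }j\ge0.\tag{10}$$

*Cube.* Let $\omega$ be a unit vector supported on $\{1,\dots,J\}$. Then $X=\operatorname{sign}(N^\omega)/\sqrt n$ has
$$\operatorname{gain}=w_0\langle\omega,s\rangle,\qquad\operatorname{err}(t_j)\le\mathbf 1_{j<J}.\tag{11}$$

*Cap.* Let $\|\omega\|<\delta$ and let $\Pi$ be the projection onto $\mathbf e^\perp$. Put $\rho=\|\omega\|\sqrt n/\mathbb E\|\Pi h\|$, which is below $\delta$ for large $n$. Then
$$X=\sqrt{1-\rho^2}\,\mathbf e+\rho\,\frac{\Pi N^\omega}{\|\Pi N^\omega\|}$$
lies in the cap and has
$$\operatorname{gain}=\langle\omega,s\rangle,\qquad\operatorname{err}(t_j)\le(1+o(1))\sum_{i>j}\omega_i^2.\tag{12}$$
For the error bound, apply the Gaussian Poincaré inequality conditionally on $N_1,\dots,N_j$. The Jacobian of $h\mapsto\Pi h/\|\Pi h\|$ has mean squared Hilbert–Schmidt norm $(n-2)/(n-3)$. The $o(1)$ term depends only on $n$.

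Finally, let $M$ be a square integrable martingale of $B$ with $M_0=0$ and $\mathbb E\|M_{t_j}-M_{t_{j-1}}\|^2\le na_j^2$. Orthogonality of increments and Cauchy–Schwarz give
$$\mathbb E\,Y_1^TM_1\le\sqrt n\,\langle a,s\rangle.\tag{13}$$

### 4.2 General $\alpha$ and $\kappa$

**Theorem 2.** *Let $\kappa>0$ and $0<\alpha<\alpha_*(\kappa)$. For every $\delta<\delta_c$ sufficiently close to $\delta_c$:*

***(i)*** *W.h.p. the solutions in $\mathcal X_n(\delta)$ are exactly the SBP solutions.*

***(ii)*** *The dual of $\mathcal X_n(\delta)$ is silent for all large $n$.*

***(iii)*** *If also $\alpha>\alpha_c(\kappa)$, then w.h.p. $\xi(\mathcal X_n(\delta))\ge\varepsilon$ for a constant $\varepsilon>0$. In this case neither the optimal value nor the value of any algorithm is a limit of stationary values.*

*Proof.* Lemma 3 gives (i), and together with (ii) it gives (iii). We prove (ii).

Fix $\lambda\in(\alpha T_\kappa,1)$, which is possible by (1). Let $M_t=\mathbb E[\eta(B_1)\mid\mathcal F_t]$. Let $a_j^2$ be $\alpha$ times the variance of one coordinate of $M_{t_j}-M_{t_{j-1}}$. Then $\|a\|=\delta_c$, and the conditional Poincaré inequality gives
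$$\sum_{i>j}a_i^2\le\alpha(1-t_j)\,\mathbb E\,\eta'(Z)^2=\alpha T_\kappa\lambda^j.$$
Since $\|B_1-\eta(B_1)\|_\infty\le\kappa$, inequality (13) gives $\Lambda\le\langle a,s\rangle$.

Because $w_0>\delta_c$, we can fix $J$ so that the truncation $a^J=(a_1,\dots,a_J,0,\dots)$ satisfies $w_0\|a^J\|>\delta_c^2$. Put
$$\hat a=\frac{a^J}{\|a^J\|},\qquad\omega=\frac{a-\theta w_0\hat a}{1-\theta}.$$
For small $\theta>0$ we have $0\le\omega_j\le a_j/(1-\theta)$, together with
$$\|\omega\|^2=\frac{\delta_c^2-2\theta w_0\|a^J\|+\theta^2w_0^2}{(1-\theta)^2}<\delta_c^2,\qquad\theta\lambda^{-J}+\frac{\alpha T_\kappa}{1-\theta}<\lambda.$$
These choices depend only on $\alpha$ and $\kappa$. Take any $\delta\in(\|\omega\|,\delta_c)$.

With probability $\theta$ use the cube strategy for $\hat a$, and otherwise use the cap strategy for $\omega$. By (11) and (12), the gain is
$$\theta w_0\langle\hat a,s\rangle+(1-\theta)\langle\omega,s\rangle=\langle a,s\rangle\ge\Lambda.$$
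For large $n$, uniformly in $Q$ and $j$,
$$\operatorname{err}(t_j)\le\theta\mathbf 1_{j<J}+(1+o(1))\frac{\alpha T_\kappa}{1-\theta}\lambda^j\le\lambda^{j+1}.$$
So the strategy is admissible by (10), and Theorem 1 gives silence. ∎

The range in (iii) is nonempty for every $\kappa$, by Lemma 1. Below $\alpha_c$, the theorem gives a second description of the SBP, with the same solutions, in which no lifting level shows a gap. For $\kappa=1$ this covers the whole interval $(1.6021,1.8159)$ that [1] predicts to be hard.

### 4.3 Low $\alpha,\kappa$ regime

The cap of Theorem 2 is tuned to $\alpha$. For small margins, one cap serves a wide range of densities.

**Theorem 3.** *Let $\kappa$ be small enough that $\delta=\sqrt{\alpha_c(\kappa)S_\kappa}\le1/2$. The perceptron over $\mathcal X_n(\delta)$ has capacity $\alpha_c(\kappa)$. For every $\alpha<\delta/\sqrt{2\pi}$, its dual is silent for all large $n$. The ratio of these two densities is*
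$$\sqrt{\frac{S_\kappa}{2\pi\alpha_c(\kappa)}}\sim\sqrt{\frac{\log_2(1/\kappa)}{2\pi}}\qquad(\kappa\to0).$$

*Proof.* Below $\alpha_c$ the cube has solutions w.h.p. [6, 7]. Above $\alpha_c$ we have $\delta<\delta_c$, and Lemma 3 excludes solutions.

Now let $\alpha<\delta/\sqrt{2\pi}=w_0\delta/2$. Put $\mu=w_0/\delta$ and $\lambda=0.9$. Let $dL_t=-\mu L_tdt+dB_t$ with $L_0=0$. Then
$$B_1=L_1+\mu\int_0^1L_t\,dt,\qquad L_1=\int_0^1e^{-\mu(1-t)}dB_t,\qquad\mathbb E\|L_t\|^2\le\frac m{2\mu}.$$
Set $a_j^2=\alpha\int_{t_{j-1}}^{t_j}e^{-2\mu(1-t)}dt$. Using $f\le0$ and (13),
$$\Lambda\le\langle a,s\rangle+\sqrt{\frac{\alpha\mu}2}\int_0^1\sqrt Q\,dt\le\langle a,s\rangle+\frac{w_0}2\int_0^1\sqrt Q\,dt.$$

The sequence $\omega=2a$ satisfies $\|\omega\|^2\le2\alpha/\mu<\delta^2$ and $\sum_{i>j}\omega_i^2\le4\alpha\lambda^j\le0.8\lambda^j$. Its cap strategy is therefore admissible for large $n$. Mix it equally with the jump strategy of the cube. By (9) and (12), the gain is at least $\Lambda$, and Theorem 1 applies. ∎

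## 5 Equal duals and different values

One could hope to replace stationarity by some other rule for reading the dual. We now exclude every rule that depends only on the limiting duals. For $k=\lfloor\theta n\rfloor$, define
$$\mathcal E_n=\{\pm n^{-1/2}\}^k\times\sqrt{1-k/n}\;\mathcal K_{n-k}(\delta),\qquad\mathcal X'_n=\mathcal X_n(\delta)\cup\mathcal E_n.$$
The set $\mathcal E_n$ imitates the lottery of Theorem 2 by dividing the coordinates between the cube and the cap.

**Theorem 4.** *Let $\kappa>0$ and $0<\alpha<\alpha_*(\kappa)$. There is $\theta>0$ such that, for every $\delta<\delta_c$ sufficiently close to $\delta_c$:*

***(i)*** *For each fixed $r,\mathbf p,\mathbf q,\mathbf c$, one has $\psi_{\mathcal X_n'}-\psi_{\mathcal X_n(\delta)}\to0$.*

***(ii)*** *A polynomial time algorithm (in real arithmetic) finds a solution in $\mathcal X_n'$ w.h.p.*

*Hence, for $\alpha_c<\alpha<\alpha_*$, the two sets have asymptotically equal duals, different optimal values, and different polynomial time values.*

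The last statement follows from (i), (ii) and Lemma 3. We prove (i) and (ii) in turn.

### 5.1 Equality of the duals

Write $\Phi(\mathcal X)=\mathsf N_{\mathbf q}[\phi_{\mathcal X}]$, with each set normalized by its own ambient dimension.

Pull a maximum of two functions through the recursion (3). Level $k\le r$ costs at most $(\log2)/c_k$. The final expectation costs at most $2\sqrt n$, by the Poincaré inequality. Therefore
$$\Phi(\mathcal A\cup\mathcal B)=\max\{\Phi(\mathcal A),\Phi(\mathcal B)\}+o(1).\tag{14}$$

The recursion is additive over disjoint blocks of coordinates. In particular, $\Phi_{\rm cube}=\Phi(\mathbb B^n)$ does not depend on $n$. For $n=n_1+n_2$,
$$\sqrt{n_1/n}\,\mathcal K_{n_1}(\delta)\times\sqrt{n_2/n}\,\mathcal K_{n_2}(\delta)\subseteq\mathcal K_n(\delta).$$
So $n\Phi(\mathcal K_n(\delta))$ is superadditive. It is $O(n)$ by the equality case of (5), and Fekete's lemma gives a finite limit $\Phi_{\rm cap}$. Consequently
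$$\Phi(\mathcal E_n)\to\theta\Phi_{\rm cube}+(1-\theta)\Phi_{\rm cap}\le\max\{\Phi_{\rm cube},\Phi_{\rm cap}\}.$$
By (14), adding $\mathcal E_n$ does not change the limit. This proves (i).

### 5.2 A concrete algorithm

Write $\theta$ for $k/n$. Split $G=[G_1,G_2]$ after column $k$. Let $g$ be the image under $G_2$ of the center of $\mathcal K_{n-k}(\delta)$. Let $A$ be the restriction of $G_2$ to the orthogonal complement of that center. Then $G_1,g,A$ are independent and standard Gaussian.

We seek $\sigma\in\{\pm n^{-1/2}\}^k$, a scalar $a$ and a vector $v$ such that
$$\|G_1\sigma+ag+Av\|_\infty\le\kappa,\qquad a^2+\|v\|^2=1-\theta,\qquad a\ge\sqrt{(1-\theta)(1-\delta^2)}.\tag{15}$$
All estimates below hold w.h.p. Constants $C$ depend only on $\alpha$ and $\kappa$.

**Two Gordon estimates.** Let
$$H_{a,b}(y)=a\,y^Tg-b\|A^Ty\|-\kappa\|y\|_1.$$
This function is concave and positively homogeneous. By separation, some $\|v\|\le b$ satisfies $\|z+ag+Av\|_\infty\le\kappa$ exactly when $H_{a,b}(y)+y^Tz\le0$ for all $y$.

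Apply (2) to $-\max_{\|y\|=1}H_{a,b}(y)$, conditionally on $g$. For fixed $a,b>0$ it gives
$$H_{a,b}(y)\le\sqrt n\,\|y\|\Big(d\big(\sqrt{a^2+b^2}\big)-b\sqrt{1-\theta}+o(1)\Big)\quad\text{for all }y.\tag{16}$$

Put $a_c=\sqrt{1-\delta_c^2}$. The function $d$ is convex and increasing, and Gaussian integration by parts gives $d'(1)=\alpha T_\kappa/\delta_c$. So $s\mapsto d(\sqrt{a_c^2+s^2})-s$ is convex, vanishes at $\delta_c$, and has slope $\alpha T_\kappa-1<0$ there. A second use of (2) then gives, for fixed $a\ge a_c$ and $b<\delta_c$,
$$\frac1{\sqrt n}\min_{\|v\|\le b}F(ag+Av)\ge\min_{0\le s\le b}\Big(d\big(\sqrt{a^2+s^2}\big)-s\Big)-o(1)\ge(1-\alpha T_\kappa)(\delta_c-b)-o(1).\tag{17}$$

**Near maximizers are close to each other.** Let $H=H_{a_c,\delta_c}$. For small $\epsilon\ge\theta$, let $\mathcal N_\epsilon$ be the set of unit vectors $y$ with $H(y)\ge-\epsilon\sqrt n$. Put $\nu=a_cd'(1)>0$. Inequality (16) at $a=a_c\pm\sqrt\epsilon$, $b=\delta_c$ reads
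$$H(y)\pm\sqrt\epsilon\,y^Tg\le\sqrt n\,\|y\|\,(\pm\nu\sqrt\epsilon+C\epsilon).$$
The lower sign gives $y^Tg\ge\sqrt n(\nu-C\sqrt\epsilon)$ on $\mathcal N_\epsilon$.

For $y,y'\in\mathcal N_\epsilon$, apply the upper sign to $y+y'$ and use $H(y+y')\ge-2\epsilon\sqrt n$. This gives $\|y+y'\|\ge2-C\sqrt\epsilon$, and so
$$y^Ty'\ge1-C\sqrt\epsilon\qquad(y,y'\in\mathcal N_\epsilon).\tag{18}$$

**Step 1: a direction.** By (17) and convex duality, $H_{a_c,\delta_c-\theta}$ has maximum $\Omega(\theta\sqrt n)$ on the unit ball. Find by convex programming a unit vector $y_0$ at which this function is nonnegative. Since $\|A\|\le C\sqrt n$, we have $y_0\in\mathcal N_{C\theta}$.

**Step 2: the binary block.** Set $\sigma=-\operatorname{sign}(G_1^Ty_0)/\sqrt n$. The vector $y_0$ is independent of $G_1$. Decomposing $G_1$ along $y_0$ gives
$$G_1\sigma=-(\theta w_0+o(1))\sqrt n\,y_0+\sqrt\theta\,z,$$
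where $z$ is standard Gaussian and independent of $(g,A)$. In particular, $\|G_1\sigma\|\le C\sqrt{\theta n}$.

**Step 3: a short feasible point.** Put
$$\gamma=\frac{w_0-\delta_c}2,\qquad\delta_1=\delta_c-\gamma\theta,\qquad(a_1,b_1)=\sqrt{1-\theta}\,\Big(\sqrt{1-\delta_1^2},\ \delta_1\Big).$$
Note that $a_1^2+\theta+b_1^2=1$. Apply (16) with the Gaussian vector $a_1g+\sqrt\theta z$ in place of $ag$. For unit $y$,
$$H_{a_1,b_1}(y)+\sqrt\theta\,y^Tz\le\sqrt n\big(\delta_c-(1-\theta)\delta_1+o(1)\big)\le\sqrt n\big(\theta(w_0-\gamma)+o(1)\big).\tag{19}$$

Let $\epsilon=C_1\sqrt\theta$ with $C_1$ a large constant. There are two cases.

- If $y\notin\mathcal N_\epsilon$, then $H_{a_1,b_1}(y)+y^TG_1\sigma\le H(y)+C\sqrt{\theta n}\le-\sqrt{\theta n}$.
- If $y\in\mathcal N_\epsilon$, then $y^Ty_0\ge1-C\theta^{1/4}$ by (18). By (19), the same quantity is at most $-\gamma\theta\sqrt n/2$ when $\theta$ is small.

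So some $v_1$ with $\|v_1\|\le b_1$ satisfies $\|G_1\sigma+a_1g+Av_1\|_\infty\le\kappa$.

**Step 4: a long feasible point.** The function $s^2-d(s)^2$ equals $a_c^2$ at $s=1$ and has derivative $2(1-\alpha T_\kappa)>0$ there. We can therefore fix $a_2\in(a_c,1)$ and $b_2$, independent of $\theta$, with $d(\sqrt{a_2^2+b_2^2})<b_2$.

For small $\theta$, (16) and the bound on $\|G_1\sigma\|$ give $v_2$ with $\|v_2\|\le b_2$ and $\|G_1\sigma+a_2g+Av_2\|_\infty\le\kappa$. Any such $v_2$ has $F(a_2g+Av_2)\le C\sqrt{\theta n}$. By (17) with $b=\sqrt{1-a_2^2}<\delta_c$, this forces $a_2^2+\|v_2\|^2>1$. Also $a_2>a_1$ for small $\theta$.

**Step 5: interpolation.** The segment from $(a_1,v_1)$ to $(a_2,v_2)$ contains a point of squared norm exactly $1-\theta$. This point satisfies (15) for every $\delta\ge\delta_1$.

The inequalities of Steps 3 and 4 have slack $\Omega(\sqrt n)$, so they survive a small constant decrease of $\kappa$, $b_1$ and $b_2$. Both convex feasibility regions thus contain balls of inverse polynomial radius. The ellipsoid method finds $v_1$ and $v_2$ in polynomial time. This proves (ii) and Theorem 4. ∎

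Table 1 collects the conclusions for the canonical margin.

**Table 1.** $\kappa=1$, $n\to\infty$, with $\delta$ and $\theta$ chosen for each $\alpha$.

| Density | Solutions in $\mathcal X_n(\delta)$ | Solutions in $\mathcal X'_n$ | Stationary values of either dual |
|---|---|---|---|
| $\alpha<\alpha_c\approx1.8159$ | those of the SBP | found in polynomial time | $\le0$ |
| $\alpha_c<\alpha<\alpha_*\approx3.1515$ | none | found in polynomial time | $\le0$ |

## 6 Algorithmic implications – a gap that no level detects

Let $\mathcal C_n$ consist of $\lceil e^{Rn}\rceil$ independent uniform points $x_i\in\mathbb S^{n-1}$. An *oracle algorithm* receives $G$ and may compute without limit. It accesses the code only through queries $h\mapsto\arg\max_{x\in\mathcal C_n}h^Tx$, with ties broken by index. This is the maximization that appears in the dual.

**Theorem 5.** *Fix $\kappa,R>0$, and let $\alpha>0$ be sufficiently small in terms of them.*

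***(i)*** *W.h.p. the dual of $\mathcal C_n$ is silent, and every cover of $\mathcal C_n$ by $e^{o(n)}$ subsets has a member with a silent dual.*

***(ii)*** *W.h.p. $\mathcal C_n$ contains a solution. The second level dual at $p_2=q_2=0$ tends to the correct value $0$ as $n\to\infty$ and then $c_2\to\infty$.*

***(iii)*** *For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, an oracle algorithm with at most $e^{cn}$ queries outputs a codeword satisfying*
$$F(Gx)\le\big(d(e^{-R})-\varepsilon\big)\sqrt n\tag{20}$$
*with probability at most $e^{-cn}$. One query w.h.p. achieves the normalized value $d(e^{-R})+o(1)$.*

*Proof.* Put $w_R=\sqrt{1-e^{-2R}}$. For uniform $x$, a unit vector $h$ and $t\in(0,1)$,
$$\mathbb P(h^Tx\ge t)=(1-t^2)^{n/2}e^{o(n)}.\tag{21}$$
Fix a small $\varepsilon'>0$. A union bound over an $\varepsilon'/2$-net shows that, with probability $1-\exp(-e^{\Omega(n)})$,
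$$\max_ih^Tx_i\ge w_R-\varepsilon'\quad\text{for all unit }h.\tag{22}$$
The same holds after deleting any one codeword.

***(i)*** By (22), $w(\mathcal C_n)\ge w_R-o(1)$. By Gaussian concentration, the normalized width of a union of $K$ sets exceeds the largest of their widths by at most $\sqrt{2\log K/n}$. So Corollary 1 gives both claims when $\alpha<4\kappa^2w_R^2/\pi^2$.

***(ii)*** Let $z\sim N(0,4I/n)$. W.h.p. all rows of $G$ have norm at most $1.5\sqrt n$. Šidák's inequality [22] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
$$\mathbb P_z(\|Gz\|_\infty\le\kappa)\ge(1-T_{\kappa/3})^m.$$
A Chernoff bound gives $\mathbb P(\|z\|<1)\le e^{-0.3n}$. If $\|z\|\ge1$ and $\|Gz\|_\infty\le\kappa$, then $z/\|z\|$ is a solution. So solutions have spherical measure at least $(1-T_{\kappa/3})^m-e^{-0.3n}$. For small $\alpha$ this exceeds $e^{-Rn/2}$, and the code contains a solution w.h.p.

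At $r=2$ and $p_2=q_2=0$ we have $\operatorname{res}=0$, so $\psi\le0$ by (i). Bounding the maximum over codewords by a sum gives $\mathsf N_{\mathbf q}[\phi_{\mathcal C_n}]\le R/c_2+c_2/2+o(1)$. Since $F\ge-\kappa$, it follows that $\psi\ge-R/c_2-o(1)$.

***(iii)*** Call $x$ *good* if it satisfies (20). Let $u$ be uniform on the sphere. By Gaussian concentration, outside an exponentially unlikely event,
$$\|G\|\le C\sqrt n,\qquad\big|\mathbb E_uF(e^{-R}Gu)-d(e^{-R})\sqrt n\big|\le\varepsilon\sqrt n/4.\tag{23}$$
Fix such a $G$ and any unit vector $h$. Given $h^Tx=t$, a uniform $x$ equals $th+\sqrt{1-t^2}\,v$, with $v$ uniform on the unit sphere of $h^\perp$. Since $F$ is convex and even,
$$\mathbb E_vF(Gx)\ge\mathbb E_vF\big(\sqrt{1-t^2}\,Gv\big).$$
We can couple $u$ and $v$ so that $\mathbb E\|u-v\|=O(n^{-1/2})$. For $|t-w_R|\le\varepsilon'$ and $\varepsilon'$ small, the last mean is thus at least $(d(e^{-R})-\varepsilon/2)\sqrt n$.

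By concentration on the sphere, $x$ is then good with conditional probability at most $e^{-c_1n}$, where $c_1$ does not depend on $\varepsilon'$. By (21), for small $\varepsilon'$ and some $c>0$,
$$\mathbb P(h^Tx\ge w_R-\varepsilon',\ x\text{ good})\le\mathbb P(h^Tx\ge w_R+\varepsilon')+e^{-c_1n}\,\mathbb P(h^Tx\ge w_R-\varepsilon')\le e^{-(R+3c)n}.\tag{24}$$

Fix $i$ and run the algorithm, with the same internal randomness, on the code without $x_i$. The normalized queries and the output of this run are independent of $x_i$. The true run agrees with it until $x_i$ is first returned.

If $x_i$ is never returned, it is output with probability zero. If it is returned, (22) gives $h^Tx_i\ge w_R-\varepsilon'$ for one of those independent queries $h$. Sum (24) over $i$ and over the queries, and decrease $c$ to absorb the failures of (22) and (23). This proves the lower bound.

For the matching algorithm, take $\alpha<1$ and query a unit vector $h\in\ker G$. The answer is $th+\sqrt{1-t^2}\,v$, with $t\to w_R$ and $v$ uniform on the unit sphere of $h^\perp$. By (23), the coupling and concentration, its normalized value is $d(e^{-R})+o(1)$. ∎

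The failure probabilities in (i) and in the lower bound are exponentially small, and there are countably many programs. Markov's inequality and the Borel–Cantelli lemma therefore give a deterministic sequence of codes with silent duals that defeats every polynomial time oracle program. For this sequence the gap equals $d(e^{-R})>0$, while no stationary value shows any gap. When $R$ is small, $d(e^{-R})$ is nearly the value $d(1)$ of a codeword chosen without looking at $G$.

## 7 Conclusion

We bounded all stationary values of the min-max fl-RDT dual and used the bound to test the generic parametric conjecture. A cap without solutions removes every positive stationary value of the SBP dual, on a range of densities that extends past the capacity. Two explicit sets with the same limiting duals can be, respectively, unsatisfiable and efficiently solvable. For random codes at small density the dual finds the optimum and misses the whole gap.

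Three questions remain open.

***(i)*** Conjecture 1 of [1], for the plain cube, is untouched by these examples.

***(ii)*** In a product of many identical blocks, a lottery can be imitated by dividing the coordinates. This suggests such products as a class for a corrected conjecture.

***(iii)*** The codes of Theorem 5 are random. It would be useful to obtain the same separation for an explicit set with efficient linear optimization, under a standard hardness assumption.

## References

[1] M. Stojnic. Parametric RDT approach to computational gap of symmetric binary perceptron. arXiv:2601.10628, 2026.

[2] M. Stojnic. Fully lifted random duality theory. Preprint, 2023.

[3] M. Stojnic. Ultrametric OGP – parametric RDT symmetric binary perceptron connection. arXiv:2604.19712, 2026.

[4] M. Stojnic. Random matrix discrepancy – CLuP algorithm and parametric RDT approach. arXiv:2611.18650, 2026.

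[5] B. Aubin, W. Perkins, L. Zdeborová. Storage capacity in symmetric binary perceptrons. *J. Phys. A*, 2019.

[6] W. Perkins, C. Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. *STOC*, 2021.

[7] E. Abbe, S. Li, A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. *FOCS*, 2021.

[8] D. Gamarnik, E. C. Kızıldağ, W. Perkins, C. Xu. Algorithms and barriers in the symmetric binary perceptron model. arXiv:2203.15667, 2022.

[9] A. El Alaoui, A. Montanari, M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.*, 2021.

[10] B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*, 2022.

[11] B. Huang, M. Sellke, N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416, 2026.

[12] A. Auffinger, W.-K. Chen. The Parisi formula has a unique minimizer. *Comm. Math. Phys.*, 2015.

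[13] J.-C. Mourrat. Un-inverting the Parisi formula. Preprint, 2023.

[14] C. Fiedler, J. Jackson, D. Lacker, J. Niles-Weed. The mean-field limit of online stochastic vector balancing. arXiv:2605.14149, 2026.

[15] J. H. Kim, J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. System Sci.*, 1998.

[16] A. Montanari, Y. Zhong, K. Zhou. Tractability from overparametrization: the example of the negative perceptron. *Probab. Theory Related Fields*, 2024.

[17] S. Kudekar, T. Richardson, R. Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. *IEEE Trans. Inform. Theory*, 2011.

[18] L. Addario-Berry, P. Maillard. The algorithmic hardness threshold for continuous random energy models. *Math. Stat. Learn.*, 2020.

[19] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

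[20] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

[21] F. B. Knight. Brownian local times and taboo processes. *Trans. Amer. Math. Soc.*, 1969.

[22] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 1967.
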